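# A HYBRID METHOD WITH CONVERGENT ITERATES AND OPTIMAL WORST-CASE RATES FOR SOLVABLE NCP WITH $P_0$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a hybrid method for the nonlinear complementarity problem with a continuously differentiable $P_0$ function $F$ of $n\ge2$ variables. Whenever the problem has a solution, the whole sequence of iterates converges to one, and the residual after $N$ evaluations of $F$ and $F'$ is $O(N^{-1/(n-1)})$. No boundedness, nonsingularity or error bound is assumed. If the solution set is nonempty and bounded and $n\ge3$, a pruned version converges with residual $O(N^{-1/(n-2)})$. On their respective problem classes, both rates are optimal among deterministic methods that use $F$ and $F'$ and have convergent iterates. If some solution is BD-regular, the method eventually solves one linear system per iteration and converges Q-superlinearly.

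AMS Mathematics Subject Classification: 90C33, 90C60, 65H10.
*Key words and phrases*: nonlinear complementarity problem, $P_0$ function, convergence of iterates, evaluation complexity, superlinear convergence.

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with $n\ge2$. The nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1.1}$$

We write $S$ for its solution set and $r(x)=\|\min\{x,F(x)\}\|_\infty$ for its residual. Throughout, $F$ is a $P_0$ function. An *evaluation* is the computation of $F$ and $F'$ at one point.

Building on the smoothing methods of Kanzow and Pieper [1] and Yang and Qi [2], Zhou and Ou [3] combined an ODE-based step with a line search. They assume that a level set of the Fischer–Burmeister merit function is bounded, and conclude that every accumulation point of the iterates solves (1.1) [3, Theorem 4.4]. They obtain convergence of the whole sequence, with a superlinear rate, after adding a nonsingularity condition and a uniform positive definiteness condition [3, Theorem 5.5].

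Regularization weakens the boundedness assumption. Facchinei and Kanzow [4] and Sun [5] need only that $S$ be nonempty and bounded, but for general $P_0$ functions their conclusions still concern accumulation points. Unbounded solution sets have been studied for subclasses, such as $P_*$ functions [6] and affine functions [7]. Convergence to a single point is known under additional structure. For example, the Tikhonov trajectory has been treated for polynomial data [8], and Newton-type methods converge under error bounds [9, 10, 11]. We know of no Newton-type or regularization method whose iterates have been shown to converge for all $P_0$ problems with bounded level sets, let alone for all solvable ones.

This paper gives such a method and determines what convergence of the iterates costs. The method has a *full* mode and a *pruned* mode. We prove the following.

1. If $S\ne\emptyset$, the iterates of the full mode converge to a solution, with residual $O(N^{-1/(n-1)})$ after $N$ evaluations (Theorem 4.4).
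2. If $S$ is nonempty and bounded, as it is under the assumption of [3], the iterates of the pruned mode converge to a solution. For $n\ge3$ the residual is $O(N^{-1/(n-2)})$ (Theorem 4.4).
3. No deterministic method based on evaluations can guarantee convergent iterates together with a faster rate on either class. The second rate cannot be improved even when all level sets are bounded (Theorem 6.1).
4. If one solution is BD-regular, both modes converge Q-superlinearly, without Assumptions A1 and A2 of [3] (Theorem 5.1).

The algorithm keeps a linear system of the type used in [3], but replaces the line search by a search on coordinate hyperplanes. An exhaustive grid search would work in dimension $n$. The $P_0$ property removes one dimension, and boundedness of $S$ allows us to remove a second. The remaining worst-case cost is exponential in $n$, which item 3 shows to be unavoidable.

Several tools are borrowed. The local step and its analysis are those of semismooth Levenberg–Marquardt methods [12], so the novelty lies in items 1–3. Recursive bisection is familiar from fixed point computation [13]. Keeping a list of guesses, each revised only finitely often, is the finite injury idea of computability theory [14]. The lower bounds use resisting oracles [15]; see [16] for asymptotic lower bounds in optimization.

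Section 2 collects facts about regularized problems, and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 constructs the worst-case examples.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. We often use

$$|r(x)-r(y)|\le\max\{\|x-y\|,\|F(x)-F(y)\|\}.$$

The Fischer–Burmeister operator and merit function are

$$\Phi_i(x)=\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x),\qquad \psi(x)=\tfrac12\Phi(x)^T\Phi(x).$$

They satisfy $(2-\sqrt2)r(x)\le\|\Phi(x)\|\le(2+\sqrt2)r(x)$; see [17].

The $P_0$ property means that for $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. Put $G(x)=F(x)+\varepsilon(x-a)$, where $\varepsilon>0$ and $a\in R^n$. The same index satisfies

$$(x_i-y_i)(G_i(x)-G_i(y))\ge\varepsilon(x_i-y_i)^2>0. \tag{2.1}$$

We take $a=0$ everywhere except in Lemma 2.2.

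**Lemma 2.1** [4]. For every $\varepsilon>0$, NCP($F+\varepsilon I$) has a unique solution $x(\varepsilon)$, which is continuous in $\varepsilon$. If $S$ is nonempty and bounded, then $\operatorname{dist}(x(\varepsilon),S)\to0$ as $\varepsilon\downarrow0$.

Since $r(x(\varepsilon))\le\varepsilon\|x(\varepsilon)\|$, every cluster point of this trajectory as $\varepsilon\downarrow0$ is a solution. The trajectory need not converge.

**Example 2.1.** Let $n=2$, $t=x_1+x_2-1$ and $F(x)=(t^3(2+\sin\ln|t|),\,t^3)$, with $F=0$ at $t=0$. Both components are increasing $C^1$ functions of $t$. Hence $F$ is a $P_0$ function, and the level sets of $\psi$ are bounded. For $-1<t<0$, the point $(1+t)F/(F_1+F_2)$ equals $x(\varepsilon)$ with $\varepsilon=-(F_1+F_2)/(1+t)$. As $t\uparrow0$, the sum of its coordinates tends to $1$, while their ratio oscillates between $1$ and $3$.

Let $Q=[0,R]^n$. Call $x\in Q$ *balanced in coordinate $i$* if $G_i(x)(t-x_i)\ge0$ for all $t\in[0,R]$. Two points balanced in coordinate $i$ satisfy

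$$(x_i-y_i)(G_i(x)-G_i(y))\le0. \tag{2.2}$$

For $0\le m\le n$ and $w\in[0,R]^{n-m}$, exactly one point $X_m(w)\in Q$ has last coordinates $w$ and is balanced in coordinates $1,\dots,m$. Existence follows from Brouwer's theorem, and uniqueness from (2.1) and (2.2). A solution of NCP($G$) lying in $Q$ equals $X_n$. Conversely, $X_n$ solves NCP($G$) if $\|X_n\|<R$.

The next lemma is a form of the known connectedness properties of $P_0$ problems [17].

**Lemma 2.2.** If $x',x''\in S$ and $\|x'-c\|<\rho<\|x''-c\|$, then some $z\in S$ satisfies $\|z-c\|=\rho$.

*Proof.* Take $R>\max\{\|x'\|,\|x''\|,\|c\|+\rho\}$. Fix $\varepsilon>0$ and move $a$ along the segment from $x'$ to $x''$. By uniqueness and compactness, $X_n$ depends continuously on $a$. It starts at $x'$ and ends at $x''$, so it passes through a point $z_\varepsilon$ with $\|z_\varepsilon-c\|=\rho$. This point solves NCP($G$), so $r(z_\varepsilon)\le\varepsilon R$. Take a cluster point as $\varepsilon\downarrow0$. □

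To approximate $X_n$, let $R\ge1$, $\varepsilon\le\frac12$ and $\delta_m=\varepsilon^{1+(2n+1)(n-m)}$. Define procedures $A_m$ recursively, starting from $A_0(w)=w$.

The procedure $A_m(w)$ bisects $[0,R]$. At a midpoint $t$ it keeps the left half if $G_m(A_{m-1}(t,w))>0$, and the right half otherwise. Once the interval has length at most $\delta_{m-1}$, it returns $A_{m-1}(t,w)$ for the current midpoint $t$.

**Lemma 2.3.** Procedure $A_n$ uses $O(\log^n(R/\varepsilon))$ evaluations, with a constant depending only on $n$. If $L\ge1$ is a Lipschitz constant of $F$ on $Q$ and $\varepsilon\le1/(1+L)$, its output $u\in Q$ satisfies $\|u-X_n\|\le\varepsilon$.

*Proof.* Each procedure makes $O(\log(R/\varepsilon))$ calls to the preceding one, which gives the count.

Fix $m$, $w$ and $t\ne t'$, and put $x=X_{m-1}(t,w)$ and $y=X_{m-1}(t',w)$. We first show

$$\|x-y\|\le\varepsilon^{-2(n-1)}|t-t'|. \tag{2.3}$$

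Arrange the numbers $|x_i-y_i|$ as $e_1\ge\dots\ge e_n$. Suppose $e_p>|t-t'|$. Then the indices of $e_1,\dots,e_p$ form a set $I\subset\{1,\dots,m-1\}$. Let $z$ agree with $x$ on $I$ and with $y$ elsewhere. Apply (2.1) to $z$ and $y$ to obtain an index $i\in I$, and subtract (2.2). This gives

$$\varepsilon e_p\le\varepsilon|x_i-y_i|\le|F_i(z)-F_i(x)|\le Le_{p+1}.$$

Thus $e_p\le\varepsilon^{-2}e_{p+1}$ whenever $e_p>|t-t'|$, and (2.3) follows.

Now apply (2.1) to $x$ and $y$. By (2.2), the index must be $m$. Hence $\phi(t)=G_m(X_{m-1}(t,w))$ satisfies $\phi(t)-\phi(t')\ge\varepsilon(t-t')$ for $t>t'$.

We prove $\|A_m(w)-X_m(w)\|\le\delta_m$ by induction on $m$, the case $m=0$ being trivial. By the induction hypothesis, the bisection computes $\phi$ with error at most $L\delta_{m-1}$. Write $X_m(w)=X_{m-1}(t^*,w)$, and let $[\alpha,\beta]$ be the final interval.

If $t^*>\beta$, then $\phi(t^*)\le0$. Also, $\beta$ was a midpoint with a positive computed value, so $\phi(\beta)\ge-L\delta_{m-1}$. Hence $t^*-\beta\le L\delta_{m-1}/\varepsilon$. The case $t^*<\alpha$ is symmetric. The final midpoint is therefore within $(1+L/\varepsilon)\delta_{m-1}\le\varepsilon^{-2}\delta_{m-1}$ of $t^*$. By (2.3), the total error is at most $(1+\varepsilon^{-2n})\delta_{m-1}\le\delta_m$. Finally, $\delta_n=\varepsilon$. □

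Let $\partial_B\Phi(x)$ be the set of limits of Jacobians of $\Phi$ along points of differentiability tending to $x$. One element can be computed from $F(x)$ and $F'(x)$ [18]. A solution $x^*$ is *BD-regular* if all matrices in $\partial_B\Phi(x^*)$ are nonsingular.

**Lemma 2.4** [18, 19]. Let $x^*$ be a BD-regular solution. There is $M>0$ such that, for $x$ near $x^*$ and $V\in\partial_B\Phi(x)$,

$$\|V\|\le M,\qquad\|V^{-1}\|\le M,\qquad\|x-x^*\|\le M\|\Phi(x)\|.$$

Moreover, $\Phi(x)-V(x-x^*)=o(\|x-x^*\|)$ as $x\to x^*$. This remainder is $O(\|x-x^*\|^2)$ if $F'$ is Lipschitz near $x^*$.

## 3. Algorithm

A *cube of level $j\ge0$* is a set

$$B=\{x\ge0:\|x-c\|\le2^{-j}\},\qquad c\in2^{-j}Z^n_+.$$

We call $c$ its center. Its *walls* are the $3n$ hyperplanes $x_i=c_i$ and $x_i=c_i\pm2^{-j}$. The *cube of level $j$ around $y\ge0$* has as its center the point obtained by rounding each $y_i$ to a nearest multiple of $2^{-j}$. Fix an enumeration $C_1,C_2,\dots$ of the cubes of level $0$.

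A *tile of level $l$* is an $(n-1)$-dimensional face of a set $b+[0,2^{-l}]^n$ with $b\in2^{-l}Z^n_+$. It splits into $2^{n-1}$ tiles of level $l+1$. The intersection of a cube of level $j$ with one of its walls is a union of tiles of level $j$.

Let $g$ be the center of a tile in the hyperplane $H=\{x:x_i=t\}$. For $m\ne i$, set $\sigma_m=1$ if $F_m(g)\ge0$, and $\sigma_m=-1$ otherwise. The *shadow* of the tile is

$$\{x\in H:\ \sigma_m(x_m-g_m)>0\ \text{ for all }m\ne i\}.$$

It is open relative to $H$. Finally, call a point $y$ *$k$-acceptable* if

$$r(y)\le2^{-k}(1+\|F'(y)\|).$$

**Procedure Search$(B,k)$**, for a cube $B$ with center $c$ and level $j<k$.

**S1.** Compute $u$ by $A_n$ with $\varepsilon=4^{-k}$ and $R=\lceil\|c\|\rceil+2$. If $\operatorname{dist}(u,B)\le4^{-k}$ and $u$ is $k$-acceptable, return $u$.

**S2.** Let $\mathcal T$ consist of the tiles of level $j$ contained in $B$. For $l=j,\dots,k$:

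- Evaluate at the center of every tile in $\mathcal T$.
- In the pruned mode only, store the shadows of these tiles permanently. Then delete from $\mathcal T$ every tile contained in a shadow stored in this or an earlier call.
- If $l<k$, replace each remaining tile by its $2^{n-1}$ subtiles.

**S3.** If a remaining tile has a $k$-acceptable center, return such a center. Otherwise report failure.

**Algorithm HC**

**Step 0.** Choose the full or the pruned mode, $x^1\in R^n$ and $\Delta>0$. Start with an empty list of cubes, and set $k=1$.

**Step 1.** If $\Phi(x^k)=0$, stop. Otherwise take $V_k\in\partial_B\Phi(x^k)$ and $h_k=1/\|\Phi(x^k)\|$, and solve

$$\Big(V_k^TV_k+\frac1{h_k}I\Big)d_k=-V_k^T\Phi(x^k). \tag{3.1}$$

If

$$\|d_k\|\le\Delta2^{-k/2}\quad\text{and}\quad r(x^k+d_k)\le\Delta2^{-k}, \tag{3.2}$$

set $x^{k+1}=x^k+d_k$ and go to Step 4.

**Step 2.** Let $(B_1,\dots,B_m)$ be the list. Call Search$(B_j,k)$ for $j=1,2,\dots$ until a call fails or the list ends. Let $p$ be the number of successful calls. If $p=0$, go to Step 3. Otherwise let $x^{k+1}$ be the point returned for $B_p$. Replace the list by $(B_1,\dots,B_p,B')$, where $B'$ is the cube of level $p+1$ around $x^{k+1}$, and go to Step 4.

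**Step 3.** Empty the list. Call Search$(C_q,k)$ for $q=1,\dots,k$ until a call succeeds. If one does, let $x^{k+1}$ be the returned point, and put the cube $B'$ of level $1$ around it on the list. Otherwise set $x^{k+1}=x^k$.

**Step 4.** Increase $k$ by one and go to Step 1.

An iteration that reaches Step 2 is a *search iteration*. In Steps 2 and 3, we call $B'$ a *successor* of the cube whose search supplied $x^{k+1}$. Each cube has only finitely many possible successors.

**Remark 3.1.** The matrix in (3.1) is positive definite. At the start of iteration $k$ the list has at most $k-1$ cubes, and $B_j$ has level $j$. Thus every iteration is well defined and finite. The algorithm needs neither a Lipschitz constant nor a bound on a solution.

The next two lemmas show that pruning respects the Tikhonov trajectory and saves one dimension.

**Lemma 3.1.** For each shadow $O$, we have $x(\varepsilon)\notin O$ for all sufficiently small $\varepsilon>0$.

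*Proof.* Let $g$, $i$ and $\sigma$ define $O$. Since $g\ge0$, for small $\varepsilon$ we have $\sigma_mG_m(g)\ge0$ for all $m\ne i$. Suppose $x=x(\varepsilon)\in O$. Then $x\ne g$ and $x_i=g_i$. For $m\ne i$,

$$(x_m-g_m)G_m(x)=-g_mG_m(x)\le0,\qquad(x_m-g_m)G_m(g)\ge0.$$

No index can then satisfy (2.1) for $x$ and $g$, a contradiction. □

Put $\nu=n-1$ in the full mode and $\nu=n-2$ in the pruned mode.

**Lemma 3.2.** For a cube of level $j$, step S2 uses $O(2^{(l-j)\nu})$ evaluations at level $l$, with a constant depending only on $n$.

*Proof.* Fix a wall. Its tiles of level $l$ inside the cube form an $(n-1)$-dimensional array with sides at most $M=2^{l-j+1}$. This proves the claim in the full mode.

In the pruned mode, fix $\sigma\in\{-1,1\}^{n-1}$. The array splits into at most $(n-1)M^{n-2}$ diagonal chains of direction $\sigma$, because each chain begins on one of $n-1$ sides of the array. If an evaluated tile has sign vector $\sigma$, every later tile in its chain lies in its shadow. So each chain has at most one surviving tile with sign vector $\sigma$.

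Summing over $\sigma$, at most $2^{n-1}(n-1)M^{n-2}$ tiles survive level $l$. Each causes $2^{n-1}$ evaluations at the next level. At level $j$, the wall has at most $2^{n-1}$ tiles in the cube. □

## 4. Global convergence

In this section we assume one of the following.

**H1.** The full mode is used, and $S\ne\emptyset$.

**H2.** The pruned mode is used, and $x(\varepsilon)$ has a cluster point as $\varepsilon\downarrow0$.

**Remark 4.1.** By Lemma 2.1, the trajectory has a cluster point if $S$ is nonempty and bounded. This covers Assumption A1 of [3], which says that a nonempty level set of $\psi$ is bounded. Indeed, that set contains $S$ and a minimizer of $\psi$, and stationary points of $\psi$ are solutions when $F$ is a $P_0$ function [18].

If the algorithm stops, it has found a solution, and we regard the sequence as constant from then on. So consider an infinite run. A cube $B$ is *good* if only finitely many calls Search$(B,k)$ in this run fail. A point of a hyperplane $H$ is *free on $H$* if it belongs to no shadow in $H$ that is ever stored. In the full mode, every point of $H$ is free.

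**Lemma 4.1.** A cube $B$ is good in each of the following cases:

(i) $B$ contains a solution that is free on one of its walls;

(ii) $x(\varepsilon)\in B$ for arbitrarily small $\varepsilon>0$.

*Proof.* (i) Let $z$ be the solution and $H$ the wall. A tile in $H$ that contains $z$ is never deleted. If a call reaches S3, some remaining tile therefore has a center $g$ with $\|g-z\|\le2^{-k}$. For large $k$, continuity of $F'$ gives

$$\|F(g)-F(z)\|\le(1+\|F'(g)\|)\|g-z\|.$$

Hence $g$ is $k$-acceptable.

(ii) Suppose first that $x(\varepsilon)\in B$ for all small $\varepsilon$. For large $k$, the point $X_n$ approximated in S1 is $x(4^{-k})$, and Lemma 2.3 gives $\|u-x(4^{-k})\|\le4^{-k}$. Thus $\operatorname{dist}(u,B)\le4^{-k}$ and $r(u)=O(4^{-k})$. So S1 succeeds for large $k$.

Otherwise the trajectory is both inside and outside $B$ for arbitrarily small parameters. Let $c$ and $j$ be the center and level of $B$. By continuity, there are $\varepsilon_q\downarrow0$ with $\|x(\varepsilon_q)-c\|=2^{-j}$. After passing to a subsequence, these points lie on one wall $H$ and converge to some $z\in S\cap B\cap H$. A shadow in $H$ containing $z$ would contain $x(\varepsilon_q)$ for all large $q$, contrary to Lemma 3.1. Hence $z$ is free on $H$, and (i) applies. □

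**Lemma 4.2.** If a cube $B'$ is formed infinitely often as a successor of the same cube $B$, then $B'$ is good.

*Proof.* Let $j$ be the level of $B$ and $c'$ the center of $B'$. For infinitely many $k$, Search$(B,k)$ returns a point $y^k$ that rounds to $c'$. In particular, $\|y^k-c'\|\le2^{-j-2}$.

*Case 1: infinitely many of these points come from S1.* The radius $R$ is the same in all these calls. For large $k$, Lemma 2.3 gives $\|y^k-X_n\|\le4^{-k}$. Then $\operatorname{dist}(X_n,B)\le2\cdot4^{-k}$, so $\|X_n\|<R$ and $X_n=x(4^{-k})$. Consequently, for large such $k$,

$$\|x(4^{-k})-c'\|\le2^{-j-2}+4^{-k}\le2^{-j-1}.$$

Lemma 4.1(ii) applies to $B'$.

*Case 2: infinitely many come from S3.* Pass to a subsequence along which the returned tiles lie in one wall $H=\{x:x_i=t\}$ of $B$ and $y^k\to z$. Acceptability gives $z\in S$, and clearly $z\in B'\cap H$. Since $t\in2^{-j}Z$, rounding gives $c'_i=t$. So $H$ is also a wall of $B'$.

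Suppose a stored shadow in $H$ contained $z$. For large $k$ it would already be stored, and it would contain the whole tile of level $k$ centered at $y^k$. That tile would have been deleted before S3, a contradiction. Thus $z$ is free on $H$, and Lemma 4.1(i) applies. □

**Lemma 4.3.** Suppose there are infinitely many search iterations. For each $j\ge1$, all sufficiently late search iterations have $p\ge j$. In particular, $B_1,\dots,B_j$ are eventually fixed.

*Proof.* We first find a good cube of level $0$. If $x(\varepsilon)$ has a cluster point, the cube of level $0$ around that point is good by Lemma 4.1(ii).

If there is no cluster point, then H1 holds, and $S$ is unbounded by Lemma 2.1. Lemma 2.2, with $c=0$ and a large integer $\rho$, gives a solution with an integer coordinate. This solution lies on a wall of the cube of level $0$ around it. That cube is good by Lemma 4.1(i).

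Let $C_q$ be good, and suppose Step 3 is executed infinitely often. Every late execution succeeds with one of $C_1,\dots,C_q$. Some cube $B'$ is therefore formed infinitely often as a successor of the same cube, and it is good by Lemma 4.2. Once $B'$ has been put on the list sufficiently late, its search never fails again. Step 3 is then never reached again, a contradiction. This proves the claim for $j=1$.

Assume the claim for $j$, and suppose $p=j$ infinitely often. Each late occurrence puts a successor of the fixed cube $B_j$ in position $j+1$. Some successor occurs infinitely often and is good. Once it has been put on the list sufficiently late, every further search iteration has $p\ge j+1$. This contradiction completes the induction. □

Let $x_{[N]}$ denote the last iterate obtained with at most $N$ evaluations.

**Theorem 4.4.** Let $F$ be a continuously differentiable $P_0$ function on $R^n$, $n\ge2$. Under H1 or H2, the whole sequence $\{x^k\}$ generated by Algorithm HC converges to a solution of (1.1), and $r(x^k)=O(2^{-k})$. Moreover:

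(i) under H1, $r(x_{[N]})=O(N^{-1/(n-1)})$;

(ii) under H2 with $n\ge3$, $r(x_{[N]})=O(N^{-1/(n-2)})$;

(iii) under H2 with $n=2$, $r(x_{[N]})=O(\exp(-\kappa N^{1/4}))$ for some $\kappa>0$.

The constants may depend on the problem and the run.

*Proof.* If there are only finitely many search iterations, the sequence is Cauchy by (3.2).

Suppose there are infinitely many, and let $c^j$ be the center of $B_j$. A point returned for $B_j$ at iteration $k>j$ lies within $2^{-j}+4^{-k}\le2^{-j}+2^{-j-2}$ of $c^j$. Both this point and the center of the resulting successor are therefore within $2^{1-j}$ of $c^j$. Summing along the list gives

$$\|c^l-c^j\|\le2^{2-j}\quad(l\ge j),\qquad\|x^{k+1}-c^j\|\le2^{2-j}\quad\text{if }p\ge j. \tag{4.1}$$

Fix $j$. By Lemma 4.3, $c^j$ is eventually constant, and the second inequality holds in every late search iteration. The other steps from iteration $K$ onward have total length at most $\Delta\sum_{k\ge K}2^{-k/2}$, which is below $2^{-j}$ for large $K$. All sufficiently late iterates thus lie within $5\cdot2^{-j}$ of $c^j$. Since $j$ is arbitrary, the sequence is Cauchy.

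In both cases, for large $k$ the point $x^{k+1}$ either passes the residual test in (3.2) or is $k$-acceptable. Since $F'$ is bounded on the iterates, $r(x^k)=O(2^{-k})$. In particular, the limit belongs to $S$.

It remains to count evaluations. Step 3 occurs only finitely often. By (4.1), the radii $R$ used in S1 are bounded over the run. Lemmas 2.3 and 3.2 then bound the cost of a late iteration $k$ by

$$O\Big(k^{n+1}+\sum_{j=1}^{k-1}\sum_{l=j}^k2^{(l-j)\nu}\Big).$$

For $\nu\ge1$, the first $k$ iterations therefore cost $O(2^{k\nu})$ evaluations. If $x_{[N]}=x^k$, they cost more than $N$, so $2^{-k}=O(N^{-1/\nu})$. This proves (i) and (ii). For $n=2$ and $\nu=0$, the first $k$ iterations cost $O(k^4)$, which gives (iii). □

## 5. Superlinear convergence

At a regular solution the searches eventually cease. The hypothesis below is implied by the nonsingularity condition of [3, Theorem 5.5], because the C-subdifferential used there contains $\partial_B\Phi$.

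**Theorem 5.1.** Let $F$ be a continuously differentiable $P_0$ function, and suppose (1.1) has a BD-regular solution $x^*$. In either mode and from any starting point, Algorithm HC stops at $x^*$ or has the following properties:

(i) the test (3.2) holds for all large $k$, so each late iteration solves one linear system and performs no search;

(ii) $x^k\to x^*$ Q-superlinearly, and Q-quadratically if $F'$ is Lipschitz near $x^*$.

*Proof.* By Lemma 2.4, $x^*$ is an isolated solution. Lemma 2.2 with $c=x'=x^*$ then shows that $S=\{x^*\}$. Theorem 4.4 applies in either mode and gives $x^k\to x^*$. By Lemma 2.4 again,

$$\|x^k-x^*\|=O(r(x^k))=O(2^{-k}).$$

Put $W_k=V_k^TV_k+h_k^{-1}I$. The inverses $W_k^{-1}$ are bounded for large $k$, since the $V_k^{-1}$ are. From (3.1),

$$x^k+d_k-x^*=W_k^{-1}\Big[V_k^T\big(V_k(x^k-x^*)-\Phi(x^k)\big)+\|\Phi(x^k)\|(x^k-x^*)\Big].$$

By Lemma 2.4, the right side is $o(\|x^k-x^*\|)$, and it is $O(\|x^k-x^*\|^2)$ in the Lipschitz case. Hence $\|d_k\|=O(2^{-k})$ and $r(x^k+d_k)=o(2^{-k})$. This proves (i). Thus $x^{k+1}=x^k+d_k$ for large $k$, and (ii) follows. □

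## 6. Worst-case examples

A *deterministic method* chooses each evaluation point in $R^n$ from the exact values of $F$ and $F'$ received so far. After $N$ evaluations it names an iterate $x_{[N]}$, also determined by those values. Its other computations are unrestricted. A method that stops is regarded as repeating its last evaluation and iterate.

**Theorem 6.1.** Fix a deterministic method and a positive sequence $\{\tau_N\}$.

(i) Let $n\ge2$ and $\tau_N=o(N^{-1/(n-1)})$. There is a $C^1$ $P_0$ function with $S\ne\emptyset$ for which $r(x_{[N]})\ge\tau_N$ infinitely often.

(ii) Let $n\ge3$ and $\tau_N=o(N^{-1/(n-2)})$. There is a $C^1$ $P_0$ function, with all level sets of $\psi$ bounded, for which either $\{x_{[N]}\}$ does not converge or $r(x_{[N]})\ge\tau_N$ infinitely often.

*Proof.* In (i), put $\nu=n-1$ and write $x=(v,y)\in R^\nu\times R$. In (ii), put $\nu=n-2$ and write $x=(s,v,y)\in R\times R^\nu\times R$.

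In both examples, $F_i$ will depend only on $x_1,\dots,x_i$ and will be nondecreasing in $x_i$. Such a map is a $P_0$ function: use the first coordinate in which two points differ. We build $F$ in phases while answering the method's queries.

*The common construction.* We choose closed axis-parallel cubes $E_j\subset R^\nu$ of side $\rho_j$ with $3E_j\subset E_{j-1}$. Here $\lambda E_j$ denotes dilation about the center. Let $\chi_j$ be a smooth function with values in $[0,1]$, equal to $1$ on $2E_j$ and supported in the interior of $3E_j$. By scaling a fixed function, we arrange $\|\nabla\chi_j\|=O(1/\rho_j)$.

Start with $E_0=3E_1=[1,2]^\nu$, $N_0=0$ and $\gamma_0=1$. At the start of phase $j\ge1$, the cube $E_j$ is known. Choose $N_j>N_{j-1}$ and put

$$M_j=\lceil(N_j+2)^{1/\nu}\rceil,\qquad\rho_{j+1}=\frac{\rho_j}{3M_j},\qquad\gamma_j=\tau_{N_j}.$$

We require

$$\gamma_j\le\min\{\gamma_{j-1}/2,\ 2^{-j}\rho_{j+1}\}. \tag{6.1}$$

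This holds for every sufficiently large $N_j$, because $\tau_N=o(N^{-1/\nu})$.

For $j\ge0$, let $a_j=-\gamma_j$ in (i), and $a_j=(-1)^j\gamma_j$ in (ii). Define

$$q_j=a_0+\sum_{i=1}^j(a_i-a_{i-1})\chi_i.$$

Then $q_j=a_j$ on $2E_j$. Evaluations $N_{j-1}+1,\dots,N_j$ are answered using $q_j$, as specified below.

At the end of the phase, divide $E_j$ into $M_j^\nu$ equal cubes. The interior of one of them avoids the $v$-components of the first $N_j$ evaluation points and of $x_{[N_j]}$. Take that cube as $3E_{j+1}$.

By (6.1), $|a_i-a_{i-1}|\le2^{2-i}\rho_i$ for $i\ge2$. Hence the $q_j$ and their gradients converge uniformly, and the limit $q$ is a bounded $C^1$ function. All $\chi_i$ with $i>j$ are supported in the support of $\chi_{j+1}$. So $q=q_j$ near each of the $N_j+1$ points avoided in phase $j$.

*Proof of (i).* In phase $j$, answer with the map $(0,q_j(v))$. All answers agree with

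$$F(v,y)=(0,q(v)).$$

The common point $v^*$ of the cubes satisfies $v^*\ge0$ and $q(v^*)=0$, so $(v^*,0)\in S$. Since the $a_i$ increase, $q_j\le-\gamma_j$ everywhere. Therefore $r(x_{[N_j]})\ge\gamma_j=\tau_{N_j}$ for every $j$.

*Proof of (ii).* We use the variable $s$ to hide terms that force $v$ into $2E_j$. For an interval $[\alpha,\beta]$, define the nondecreasing $C^1$ function

$$D_{[\alpha,\beta]}(t)=(t-\beta)_+^2-(\alpha-t)_+^2.$$

Let $D_j:R^\nu\to R^\nu$ apply these functions coordinatewise, using the intervals whose product is $E_j$.

Put $J_0=[1,2]$. When the method chooses its $N$th evaluation point, divide $J_{N-1}$ into five equal closed intervals. Let $J_N$ be the second or the fourth, chosen to avoid the $s$-component of that point.

Define $f$ to be $-25^{-N}$ at the left endpoint of $J_N$ and $25^{-N}$ at the right endpoint. On each component of $J_{N-1}\setminus J_N$, interpolate by the monotone cubic with zero end slopes. Put $f=-1+D_{[1,2]}$ to the left of $J_0$ and $f=1+D_{[1,2]}$ to its right. At the common point of the $J_N$, put $f=0$.

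The slopes on $J_{N-1}\setminus J_N$ are $O(5^{-N})$, so $f$ is $C^1$ and nondecreasing. Once $J_N$ is chosen, $f$ is determined near the $s$-component of the $N$th evaluation point.

Let $\omega_0\equiv1$. At the start of phase $j$, choose a smooth function $\omega_j\ge0$ supported in $J_{N_{j-1}}$, with $|\omega_j|,|\omega_j'|\le2^{-j}$. Take it equal to a constant $\alpha_j>0$ on the middle three fifths of that interval. Then choose $N_j$ so large that, in addition to (6.1),

$$\gamma_j\le\min\{25^{-N_{j-1}-1},\ \alpha_j\rho_j^2/4\}. \tag{6.2}$$

The final map is

$$F(s,v,y)=\Big(f(s),\ \sum_{i\ge0}\omega_i(s)D_i(v),\ D_{[1,2]}(y)+q(v)\Big).$$

In phase $j$, answer with the sum truncated at $i=j$ and with $q_j$ in place of $q$. The functions $\omega_i$ with $i>j$ are supported in $J_{N_j}$, so they vanish near the $s$-components of the first $N_j$ evaluation points. Thus all answers agree with $F$ and $F'$.

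The series converges in $C^1$ on bounded sets, and $F$ has the triangular form described above. Each $F_i$ tends to $+\infty$ as $x_i\to+\infty$, uniformly in the other variables. Also, $r(x)\ge-x_i$ for every $i$. Hence $r(x)\to\infty$ as $\|x\|\to\infty$, and all level sets of $\psi$ are bounded.

Suppose $x_{[N_j]}=(s,v,y)$ has residual less than $\gamma_j$. We locate its three components in turn.

- To the left of $J_{N_{j-1}+1}$, (6.2) gives $f\le-\gamma_j$. To its right, $s>1$ and $f\ge\gamma_j$. Therefore $s\in J_{N_{j-1}+1}$, and so $\omega_j(s)=\alpha_j$.
- If $v\notin2E_j$, some component of $D_j(v)$ has absolute value at least $\rho_j^2/4$. Since the cubes are nested, no $D_i(v)$ has the opposite sign in that component. If the sign is positive, the corresponding coordinate of $v$ exceeds $1$. For either sign, (6.2) gives a residual of at least $\gamma_j$. Hence $v\in2E_j$, and $q(v)=q_j(v)=(-1)^j\gamma_j$.
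- For even $j$, the inequality $y\ge1$ would give $\min\{y,F_n\}\ge\gamma_j$. For odd $j$, the inequality $y\le2$ would give $F_n\le-\gamma_j$. So $y<1$ for even $j$, and $y>2$ for odd $j$.

Consequently, if $r(x_{[N]})<\tau_N$ for all large $N$, the iterates do not converge. □

**Remark 6.1.** Applying Theorem 6.1 to the sequence $(\tau_NN^{-1/\nu})^{1/2}$ also excludes bounds $O(\tau_N)$ with constants depending on the problem. The rates in Theorem 4.4(i) and (ii) are therefore optimal among deterministic methods with convergent iterates. When $S$ is nonempty and bounded, it is convergence of the iterates that forces this cost: Lemmas 2.1 and 2.3 produce small residuals with far fewer evaluations, but at points that may oscillate.

These results concern exact arithmetic and worst-case evaluation counts. We have not tested Algorithm HC numerically, and we make no claim that the iterates of the original algorithm of [3] converge under our hypotheses.
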